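# Functional Scaling Laws for the ReLU Neural Tangent Kernel: Input Tails and Learning Rate Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional scaling law (FSL) of Li et al. [1] predicts the expected loss of stochastic gradient descent (SGD) in kernel regression from the learning rate schedule and two spectral exponents. Its example of a feature map is the neural tangent kernel (NTK). Its proof assumes hypercontractive features, which the ReLU NTK does not have under any input density. We ask whether the law holds for this kernel nonetheless. The answer depends on the **tail of the inputs**, which the two exponents do not see, and the threshold is exponential decay. In every dimension we prove:

1. For every log-concave input law, the FSL holds for discrete SGD under all schedules with sufficiently small steps.
2. For every input law with a fourth moment but no exponential moment, the expected loss grows exponentially at **every** constant learning rate and batch size.
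3. For polynomial tails, the FSL holds up to an explicit horizon. We determine the best data-scaling exponent over all schedules, and on hard tasks it is strictly worse than the FSL prediction.

## 1 Introduction

Li et al. [1] describe the whole loss trajectory of one-pass SGD by a single formula. Take learning rates $\eta_k$, batch sizes $B_k$, and intrinsic time $t_n=\sum_{k<n}\eta_k$. At infinite width and a fixed label-noise level $\sigma>0$, the discrete form of their law is

$$
\mathbb E[\mathcal E_n]\;\asymp\;\mathcal F_n:=(1+t_n)^{-s}+\sigma^2\sum_{k<n}(1+t_n-t_k)^{-(2-1/\beta)}\,\frac{\eta_k^2}{B_k}. \tag{1}
$$

Here $\mathcal E_n$ is the excess risk, $s$ is the task difficulty, and $\beta$ is the decay exponent of the spectrum. The law requires $\eta_k/B_k$ to stay below a small constant.

To explain where $\beta$ comes from, [1] points to the NTK. This example raises two questions.

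- **Validity of the law.** The usual moment assumptions for SGD fail for the ReLU NTK even with Gaussian inputs (Proposition 2.2). Is there any small constant below which (1) holds?
- **Sufficiency of the exponents.** The data enter (1) only through $s$ and $\beta$. Can two input laws with the same kernel and the same $(s,\beta)$ have different optimal scaling exponents?

### 1.1 Our Contribution

We answer both questions for inputs in $\mathbb R^d$. The first answer is simplest for the following family.

> For input densities $p(x)\asymp\exp(-|x|^q)$, the ReLU NTK has $\beta=1+1/d$ for every $q>0$. The law (1) holds for all schedules with sufficiently small steps **if and only if $q\ge1$**.

The general results are as follows.

- **Log-concavity is sufficient** (Theorem 4.1). This includes all nondegenerate Gaussian inputs.
- **An exponential moment is necessary** (Theorem 4.2). No density or symmetry is assumed. Log-normal inputs, for example, have all polynomial moments and admit no stable constant learning rate.
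- **Polynomial tails change the exponent** (Theorems 4.3 and 5.1). The lower bound covers all deterministic learning rate and batch size schedules, including arbitrarily long steps.

**Table 1.** Best expected excess risk from $D$ samples with steps $\eta_k\le1/(2\lambda_1)$, where $\lambda_1$ is the top kernel eigenvalue. Both rows have $\beta=1+1/d$. In the second row $\nu>4+1/d$, $b=d+\nu-2$, and factors $D^{o(1)}$ are omitted.

| Input density | Easy regime | Hard regime | Boundary |
|---|---|---|---|
| log-concave | $D^{-s\beta/(1+s\beta)}$ | $D^{-s}$ | $s=1-1/\beta$ |
| $\asymp(1+\lvert x\rvert)^{-d-\nu}$ | $D^{-s\beta/(1+s\beta)}$ | $D^{-sb/(b+1)}$ | $s=1-1/\beta+1/b$ |

### 1.2 Related Work

**Scaling laws under schedules.** The FSL builds on analyses of power-law linear regression [2, 3]. Later work derives optimal learning rate schedules [4, 5], optimal batch size schedules [6], and laws for joint schedules under general spectra [7]. The closest result is [4, Theorem 6.3], which attains the first row of Table 1 for discrete SGD with hypercontractive features. We borrow its power-decay schedule. All these analyses use Gaussian or hypercontractive features.

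**Moment conditions for SGD.** Other analyses assume a bounded kernel or the weaker condition $\mathbb E[\|\phi\|^2\phi\otimes\phi]\preceq C\mathbf H$, where $\mathbf H$ is the feature covariance [8, 9]. Our upper bound follows the covariance comparison of [9], with $\mathbf H^{-\varepsilon}$ in place of the identity. Negative powers of $\mathbf H$ also appear in [10, 11]. In particular, [11] assumes $\mathbb E[\langle\phi,\mathbf H^{-\varepsilon}\phi\rangle\,\phi\otimes\phi]\preceq C\mathbf H$. We need only $C\mathbf H^{1-\varepsilon}$ on the right, and we prove that the NTK satisfies this for log-concave inputs.

**Stability.** The exact mean-square stability threshold at a constant step size is known in finite dimension [12, 13]. Our instability criterion is, up to constants, a rank-one test of that threshold, but it applies to arbitrary schedules. Its proof is the Cauchy–Schwarz argument of Chapman and Robbins [14] with a likelihood ratio that takes negative values. Sous and Winer [15] show that rare large activations can destabilize full-batch gradient descent in a sparse-feature model. To our knowledge, the exponential threshold and the exponent $sb/(b+1)$ are new.

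**Kernel geometry.** We use the Sobolev description of the ReLU NTK [16, 17, 18]. Its eigenvalue decay on general domains is studied in [19], and the dependence of leverage scores on the input density in [20].

### 1.3 Notation

We write $\langle x\rangle=(1+|x|^2)^{1/2}$. The norms $\|\cdot\|$ and $\|\cdot\|_2$ are those of the reproducing kernel Hilbert space (RKHS) and of $L^2(P)$. Constants in $\lesssim$ and $\asymp$ may depend on the kernel, the input law, $\sigma$, the constants in the assumptions, and fixed exponents. They do not depend on the schedule or on time.

## 2 ReLU Neural Tangent Kernel Regression

Inputs follow a law $P$ on $\mathbb R^d$ with $\mathbb E|x|^4<\infty$. Labels are $y=f^*(x)+\xi$, where $f^*\in L^2(P)$, the noise $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $x$, and $\sigma>0$. Put $\omega(x)=(x,1)/\langle x\rangle\in\mathbb S^d$ and $m=(d+1)/2$.

**Assumption 1 (Kernel).** The kernel is
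$$\Theta(x,x')=\langle x\rangle\langle x'\rangle\,\kappa(\omega(x),\omega(x')).$$
The RKHS of $\kappa$ embeds continuously in the Sobolev space $H^m(\mathbb S^d)$, and the even functions in $H^m(\mathbb S^d)$ embed continuously in it.

This assumption is in force throughout. It holds for the NTK of a fully connected ReLU network of any depth $L\ge2$ with biases in the first layer. Indeed, the eigenvalue of $\kappa$ on spherical harmonics of degree $l$ is $O((1+l)^{-d-1})$, and it has exactly this order for even $l$ [17, 18].

Let $\mathcal H$ be the RKHS of $\Theta$, let $\phi(x)=\Theta(x,\cdot)$, and let $\mathbf H=\mathbb E[\phi\otimes\phi]$. Note that $\Theta(x,x)\asymp\langle x\rangle^2$. Our lower bounds use the following localized functions.

**Lemma 2.1 (Bumps).** Let $x_0\in\mathbb R^d$, $R=\langle x_0\rangle$ and $0<h\le R/8$. For $i=1,2$, let $S_i$ be the set of $x$ such that $\omega(x)$ is within geodesic distance $ih/R^2$ of $\omega(x_0)$. Then $|\langle x\rangle-R|\le3h$ on $S_2$, and some $f\in\mathcal H$ satisfies
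$$\|f\|\le1,\qquad h\,\mathbf 1_{S_1}\lesssim f^2\lesssim h\,\mathbf 1_{S_2}.$$
The constants depend only on the kernel.

**Proposition 2.2 (The standard assumptions fail).** If $P$ has a density, no $C$ satisfies $\mathbb Ef^4\le C(\mathbb Ef^2)^2$ for all $f\in\mathcal H$. If $P$ has unbounded support, no $C$ satisfies $\mathbb E[\|\phi\|^2\phi\otimes\phi]\preceq C\mathbf H$.

*Proof.* Center a bump at a point of the support. We have $(\mathbb Ef^2)^2\le P(S_2)\,\mathbb Ef^4$, and $P(S_2)\to0$ as $h\to0$ when $P$ has a density. For $h=1$ we have $\mathbb E[\Theta(x,x)f^2]\gtrsim R^2\,\mathbb Ef^2$, and $R$ can be arbitrarily large when the support is unbounded. ∎

### 2.1 Model Capacity and Task Difficulty

Our upper bounds concern two classes of input densities $p$.

- **(LC)** $p\asymp p_0$ for a log-concave probability density $p_0$.
- **(PT)** $p(x)\asymp\langle x\rangle^{-d-\nu}$ with $\nu>4+1/d$. We then set $b=d+\nu-2$.

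Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\mathbf H$, with eigenvectors $\psi_j$ orthonormal in $\mathcal H$. Set
$$\beta=1+\frac1d,\qquad \alpha=1-\frac1\beta=\frac1{d+1}.$$

**Proposition 2.3 (Capacity; compare [19]).** Suppose that $p$ is bounded below on some ball and that $p\lesssim\langle x\rangle^{-d-\nu}$ for some $\nu>4+1/d$. Then $\lambda_j\asymp j^{-\beta}$.

Thus Gaussian, stretched-exponential and (PT) inputs all give the same capacity exponent.

**Assumption 2 (Task difficulty).** The target is $f^*=\sum_j\theta_j\psi_j$, with $\theta_j^2\asymp j^{-1}\lambda_j^{s-1}$ for some $s>0$. The signs of the $\theta_j$ are independent and uniform, and expectations include them.

The magnitudes are those of [1]. Averaging over targets with uncorrelated coordinates follows [2]. Our lower bounds hold for every fixed choice of signs.

## 3 One-Pass SGD and Intrinsic Time

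Starting from $f_0=0$, step $k$ draws $B_k$ fresh samples and sets
$$f_{k+1}=f_k-\frac{\eta_k}{B_k}\sum_{i=1}^{B_k}\big(f_k(x_{k,i})-y_{k,i}\big)\phi(x_{k,i}).$$
A *schedule* is a deterministic sequence of steps $\eta_k\ge0$ and integers $B_k\ge1$. We write
$$\mathcal E_n=\tfrac12\|f_n-f^*\|_2^2,\qquad t_n=\sum_{k<n}\eta_k,\qquad D_n=\sum_{k<n}B_k,\qquad\gamma_k=\frac{\eta_k}{B_k}.$$
We analyze this iteration directly, without a diffusion approximation.

Let $\mathbf C_n$ be the second-moment matrix of the coefficients of $f_n-f^*$ in the system $(\psi_j)$. Matrix inequalities are understood on finitely supported vectors. With $\Pi_{k,n}=\prod_{k\le l<n}(\mathbf I-\eta_l\mathbf H)$, conditioning at each step gives
$$
\mathbf C_n=\Pi_{0,n}\mathbf C_0\Pi_{0,n}+\sum_{k<n}\eta_k\gamma_k\,\Pi_{k+1,n}\Sigma_k\Pi_{k+1,n}. \tag{2}
$$
The expected covariance $\Sigma_k$ of a single-sample gradient satisfies
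$$
\sigma^2\mathbf H\preceq\Sigma_k\preceq\sigma^2\mathbf H+\mathbb E_x[\ell_k(x)\,\phi\otimes\phi],\qquad \ell_k(x):=\mathbb E\,(f_k(x)-f^*(x))^2. \tag{3}
$$
Hypercontractivity would let us replace the local loss $\ell_k(x)$ by its average. Without it, we must control where the loss is located.

## 4 Functional Scaling Laws for the ReLU NTK

We state the results and then present the two main tools in Section 4.3. The remaining proofs are in Appendices A and B.

### 4.1 The Exponential Threshold

> **Theorem 4.1 (FSL, log-concave inputs).** Assume (LC) and Assumption 2. There is $c>0$ such that every schedule with $\eta_k\le1/(2\lambda_1)$ and $\gamma_k\le c$ satisfies
> $$\mathbb E[\mathcal E_n]\asymp\mathcal F_n\qquad\text{for all }n\ge0.$$
> If $s>1/\beta$, this also holds for every fixed choice of signs.

> **Theorem 4.2 (Divergence without an exponential moment).** There is $c_0>0$, depending only on the kernel, with the following property. Let $\gamma>0$ and suppose that $\mathbb E\exp(c_0\gamma|x|)=\infty$. Then for every target $f^*\in L^2(P)$, and every schedule with $\sup_k\eta_k<\infty$ and $t_n\ge\gamma D_n$ for all large $n$,
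> $$\liminf_{n\to\infty}\frac{\log\mathbb E[\mathcal E_n]}{t_n}>0.$$

A constant schedule has $t_n/D_n=\eta/B$. So if $P$ has no exponential moment, the expected loss diverges for all $\eta>0$ and all $B$, whereas $\mathcal F_n$ stays bounded. Together with Proposition 2.3, the two theorems prove the statement about $\exp(-|x|^q)$ in Section 1.1.

Lemma 2.1 suggests why the threshold is exponential. A unit-norm function can have $f^2\asymp h$ on a cell of radial width $h$, at any distance from the origin.

- **Heavier tails.** The density is nearly constant over distant cells of arbitrarily large width $h$. A sample in such a cell multiplies the component along $f$ by roughly $1-\gamma h$, which overshoots once $h\gg1/\gamma$.
- **Exponential or lighter tails.** Most of the mass of a wide cell lies at its inner edge. Frequent mild updates there remove the error before the rare large updates can compound.

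### 4.2 General Results: Polynomial Tails

Under polynomial tails the law holds for a finite time, and we can identify that time.

> **Theorem 4.3 (Horizon of the FSL).** Assume (PT) and Assumption 2, and let $\eta_k\le1/(2\lambda_1)$. There are $c,C>0$ such that:
>
> 1. If $(\max_{k<n}\gamma_k)^b(1+t_n)\le c$, then $\mathbb E[\mathcal E_n]\asymp\mathcal F_n$.
> 2. If $\bar\gamma=t_n/D_n$ satisfies $\bar\gamma^{\,b}t_n\ge C$, then $\mathbb E[\mathcal E_n]\gtrsim D_n^{-1}\exp(c\,\bar\gamma^{\,b}t_n)$.

For a constant schedule with small $\gamma=\eta/B$, the law therefore holds until intrinsic time of order $\gamma^{-b}$. It has failed by a time of order $\gamma^{-b}\log(1/\gamma)$.

### 4.3 Key Proof Steps and Core Insights

**Lower bounds by signed reweighting.** Reweighting the samples changes the covariance that drives the mean iterate. If the weights may be negative, this covariance can have a negative eigenvalue. The resulting growth is governed by the step sizes, while the cost of reweighting depends only on the number of samples. This separation is why the next bound covers every schedule.

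**Lemma 4.4 (Signed reweighting).** Let $f\in\mathcal H$ be bounded, with $\|f\|\le1$ and $\operatorname{Var}(f^2)>0$. Put $\mu_f=\mathbb Ef^2$ and $h_f=\operatorname{Var}(f^2)/\mu_f$. For every target, every schedule and every $n\ge1$,
$$
\mathbb E[\mathcal E_n]\ge\frac{\sigma^2\exp(-4D_n\mu_f/h_f)}{6D_n(1+2\|f\|_\infty^2/h_f)^2}\Big(\prod_{k<n}(1+\eta_k\mu_f)-1\Big)^2. \tag{4}
$$

*Proof.* Let $w=1-2(f^2-\mu_f)/h_f$. Then
$$\mathbb Ew=1,\qquad\mathbb Ew^2=1+\frac{4\mu_f}{h_f},\qquad\mathbb E[wf^2]=-\mu_f,\qquad\|w\|_\infty\le1+\frac{2\|f\|_\infty^2}{h_f}.$$
The operator $\mathbf H_w=\mathbb E[w\,\phi\otimes\phi]$ is compact and self-adjoint, and $\langle f,\mathbf H_wf\rangle=-\mu_f$. It therefore has a unit eigenvector $\chi$ with eigenvalue $-\mu\le-\mu_f$. Since $\mathbb E[w\chi^2]\ne0$, we have $\|\chi\|_2>0$.

Set $\delta=(\sigma\|\chi\|_2\sqrt{D_n})^{-1}$ and
$$Z_\pm=\prod_{k<n}\prod_{i\le B_k}\big(w(x_{k,i})\pm\delta\,\xi_{k,i}\,\chi(x_{k,i})\big).$$
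The factors are independent with mean one, and
$$\mathbb EZ_\pm^2=(1+4\mu_f/h_f+1/D_n)^{D_n}\le3\exp(4D_n\mu_f/h_f).$$

The vectors $\bar f_k^\pm=\mathbb E[Z_\pm f_k]$ exist by induction, because $\mathbb E|x|^4<\infty$. Independence gives
$$\bar f_{k+1}^\pm=(\mathbf I-\eta_k\mathbf H_w)\bar f_k^\pm+\eta_k\mathbb E[wf^*\phi]\pm\eta_k\delta\sigma^2\mathbf H\chi.$$
Let $\Delta_k=(\bar f_k^+-\bar f_k^-)/2$. Then $\Delta_0=0$ and
$$\langle\Delta_{k+1},\chi\rangle=(1+\eta_k\mu)\langle\Delta_k,\chi\rangle+\eta_k\delta\sigma^2\|\chi\|_2^2.$$
Solving this recursion,
$$\delta\sigma^2\|\chi\|_2^2\Big(\prod_{k<n}(1+\eta_k\mu)-1\Big)=\mu\langle\Delta_n,\chi\rangle=-\mathbb E_x[w\Delta_n\chi]\le\|w\|_\infty\|\Delta_n\|_2\|\chi\|_2.$$

Finally, $\Delta_n=\tfrac12\mathbb E[(Z_+-Z_-)(f_n-f^*)]$. Cauchy–Schwarz gives $\|\Delta_n\|_2^2\le2\,\mathbb E[\mathcal E_n]\,\mathbb EZ_+^2$. Combining these estimates proves (4). ∎

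We will use the following consequence. Suppose that $\eta_k\mu_f\le1$ for all $k<n$, that $\mu_ft_n\ge2$, and that $h_f\ge8D_n/t_n$. Since $\log(1+u)\ge u/2$ on $[0,1]$,
$$
\mathbb E[\mathcal E_n]\ge\frac{\sigma^2\exp(\mu_ft_n/2)}{24D_n(1+2\|f\|_\infty^2/h_f)^2}. \tag{5}
$$

**Upper bounds by local time scales.** Define the leverage
$$v_t(x)=\langle\phi(x),(\mathbf I+t\mathbf H)^{-1}\phi(x)\rangle=\sup_{f\ne0}\frac{f(x)^2}{\|f\|^2+t\|f\|_2^2}.$$
A unit of noise injected at $x$ contributes $O(v_t(x)/t)$ to the loss after intrinsic time $t$. Thus $v_t(x)/t$ acts as a forgetting kernel at $x$. We measure its time scale by a function $\tau(x)$, defined as follows.

| Class | $\tau(x)$ | $\iota$ | $a_*$ |
|---|---|---|---|
| (LC) | $\langle x\rangle^{d-1}/p(x)$ | $0$ | $1$ |
| (PT) | $\langle x\rangle^b$ | $1/b$ | $(\nu-2)/b$ |

In both cases,
$$
\iota<\alpha,\qquad\alpha+\iota<a_*,\qquad\mathbb E\tau^a<\infty\quad\text{for }0\le a<a_*+2\iota. \tag{6}
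$$
Under (PT), the middle inequality is equivalent to $\nu>4+1/d$.

**Lemma 4.5 (Local time scales).** Assume (LC) or (PT).

1. For each $a\in[\iota,\alpha]$ with $a>0$, we have $v_t(x)\lesssim\tau(x)^\iota\,(\tau(x)/t)^a$ for all $t>0$ and all $x$ with $p(x)>0$.
2. For each $a\in(0,a_*)$, we have $\mathbb E[\tau^a\,\phi\otimes\phi]\preceq C_a\mathbf H^{1-a}$.

For $\iota<\varepsilon<\alpha$, these two estimates imply
$$
\mathbb E\big[\langle\phi,\mathbf H^{-\varepsilon}\phi\rangle\,\phi\otimes\phi\big]\preceq C\,\mathbf H^{1-\varepsilon-\iota}, \tag{7}
$$
as shown in Appendix B.1. Inequality (7) replaces hypercontractivity. When $\iota=0$, SGD preserves a bound $\mathbf C_k\preceq C\mathbf H^{-\varepsilon}$ for all time. When $\iota=1/b$, it preserves the bound while $\gamma\,t^{1/b}$ is small.

## 5 Input Tails Impact Scaling Efficiency

Let $\mathcal E_{\rm opt}(D)$ be the infimum of $\mathbb E[\mathcal E_n]$ over all $n$ and all schedules with $D_n\le D$ and $\eta_k\le1/(2\lambda_1)$. Let $\mathcal E_{\rm all}(D)$ be the same infimum with no upper bound on the steps.

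> **Theorem 5.1 (Data-optimal scaling).** Let Assumption 2 hold and let $D\to\infty$. Under (LC),
> $$\mathcal E_{\rm opt}(D)\asymp D^{-\min\{s\beta/(1+s\beta),\,s\}}.$$
> Under (PT),
> $$D^{-\varrho-o(1)}\le\mathcal E_{\rm all}(D)\le\mathcal E_{\rm opt}(D)\lesssim D^{-\varrho},\qquad\varrho=\min\Big\{\frac{s\beta}{1+s\beta},\ s\,\frac{d+\nu-2}{d+\nu-1}\Big\}.$$

The proof is in Appendix C. The theorem has three consequences.

- **The pair $(s,\beta)$ does not determine the exponent.** Take $d=1$ and $s=1/2$, so that $\beta=2$. Gaussian inputs give the exponent $1/2$. Student inputs with six degrees of freedom give $5/12$.
- **The hard regime grows.** Tasks with $1-1/\beta<s<1-1/\beta+1/b$ are easy in the sense of [1]. Under (PT), no schedule attains the easy rate on them.
- **The peak learning rate decreases with the budget on hard tasks.** In [1] it is of constant order in this regime. Under (PT), our rate-optimal schedule has a peak of order $D^{-1/(b+1)}$.

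## 6 Concluding Remarks

For the ReLU NTK, the functional scaling law holds without hypercontractivity when the inputs are log-concave. Without an exponential moment it fails at every constant learning rate, although the spectral exponents can be unchanged. With polynomial tails, this failure lowers the best scaling exponent on hard tasks.

Our results concern the expected loss at infinite width with a fixed positive noise level. We do not prove almost-sure divergence, and we report no experiments. A gap also remains between our necessary condition and our sufficient condition for irregular input laws. Finally, it would be useful to know how fast the stable learning rate of a finite network decreases with its width under heavy-tailed inputs.

# Appendix

## A Geometry of the Kernel

### A.1 Proof of Lemma 2.1

Put $\rho=h/R^2$. The last coordinate on $\mathbb S^d$ is 1-Lipschitz and equals $1/\langle x\rangle$ at $\omega(x)$. On the cap of radius $2\rho$ around $\omega(x_0)$, it differs from $1/R$ by at most $2h/R^2\le1/(4R)$. The cap therefore lies in the open upper hemisphere. On $S_2$ we get $4R/5\le\langle x\rangle\le4R/3$ and $|\langle x\rangle-R|\le3h$.

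Rescale a fixed smooth cutoff to obtain $g:\mathbb S^d\to[0,1]$ that equals one on the cap of radius $\rho$ and vanishes outside the cap of radius $2\rho$. Then
$$\|g\|_{H^m}^2\lesssim\rho^{d-2m}=\rho^{-1}.$$
For integer $m$ this follows by differentiation. For half-integer $m$ it follows by interpolation between the two neighboring integers.

The even function $g(\omega)+g(-\omega)$ agrees with $g$ on the upper hemisphere. By Assumption 1, $f(x)=c\sqrt\rho\,\langle x\rangle g(\omega(x))$ has the required properties for a small constant $c$. ∎

### A.2 A Local Sobolev Inequality

We use the stereographic coordinate $z(x)=x/(1+\langle x\rangle)$, which maps $\mathbb R^d$ onto the open unit ball. It satisfies
$$1-|z(x)|\asymp\langle x\rangle^{-1},\qquad dz\asymp\langle x\rangle^{-d-1}dx,\qquad|z(x)-z(y)|\asymp|\omega(x)-\omega(y)|.$$
By Assumption 1, each $f\in\mathcal H$ can be written as $f(x)=\langle x\rangle g(z(x))$ with $\|g\|_{H^m(\mathbb R^d)}\lesssim\|f\|$.

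**Lemma A.1.** For each such $f$ there is a function $G\ge0$ with $\int_{\mathbb R^d}G\lesssim\|f\|^2$ and the following property. For every ball $U$ of radius $\rho$ and every measurable $V\subset U$ with $|V|\ge c|U|$,
$$
\sup_Ug^2\lesssim\rho\int_UG+\rho^{-d}\int_Vg^2. \tag{8}
$$
The constant in (8) depends only on $c$ and $d$.

*Proof.* For integer $m$, take $G=|\nabla^mg|^2$. Otherwise take
$$G(z)=\int\frac{|\nabla^{\lfloor m\rfloor}g(z)-\nabla^{\lfloor m\rfloor}g(z')|^2}{|z-z'|^{d+1}}\,dz'.$$
In both cases the order-$m$ seminorm on $U$ satisfies $[g]_{m,U}^2\le\int_UG$.

On a unit ball, the Bramble–Hilbert lemma gives a polynomial $Q$ of degree less than $m$ with $\|g-Q\|_{H^m}\lesssim[g]_m$; see [21] for fractional orders. Sobolev embedding and rescaling, with $2m-d=1$, give
$$\sup_U|g-Q|^2\lesssim\rho\,[g]_{m,U}^2.$$
Polynomials of bounded degree satisfy the Remez inequality $\sup_UQ^2\lesssim\rho^{-d}\int_VQ^2$, uniformly over such sets $V$. The triangle inequality now gives (8). ∎

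### A.3 Proof of Lemma 4.5

For each input class we prove part 1 together with the estimate
$$
\mathbb E[\tau^af^2]\lesssim t^a\|f\|_2^2+t^{a-1}\|f\|^2\qquad(0<a<a_*,\ t\ge1,\ f\in\mathcal H). \tag{9}
$$
The set $\{\tau\le t\}$ contributes at most $t^a\|f\|_2^2$, so only $\{\tau>t\}$ needs an argument. We then deduce part 2 from (9).

**Log-concave inputs: a pointwise bound.** A log-concave density is bounded below on some ball $U_0$, and is at most $Ce^{-c|x|}$ everywhere. Fix $x$ with $p(x)>0$, put $R=\langle x\rangle$, and let $0<h\le R/2$. Define
$$V(x,h)=\{(1-u)x+ux':\ h/(2R)\le u\le h/R,\ x'\in U_0\}.$$
This set contains all balls of radius $ch/R$ centered on a segment. The segment has length $\gtrsim h$ when $R$ is large. Hence, for every $x$, the volume of $V(x,h)$ is $\gtrsim R\,(h/R)^d$.

Every $y\in V(x,h)$ has $\langle y\rangle\asymp R$. From $(y,1)=(1-u)(x,1)+u(x',1)$ we also get $|\omega(y)-\omega(x)|\lesssim h/R^2$. Thus $z(V(x,h))$ has volume $\gtrsim(h/R^2)^d$ and lies in a ball $U(x,h)$ of radius $Ch/R^2$ around $z(x)$.

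Apply (8), change variables, and use $\tau\,dP=\langle y\rangle^{d-1}dy$ on $\{p>0\}$. This gives
$$
f(x)^2\lesssim h\int_{U(x,h)}G+h^{-d}\int_{V(x,h)}f^2\,\tau\,dP. \tag{10}
$$
By log-concavity, $p_0(y)\ge p_0(x)\,(p_0(x')/p_0(x))^u\gtrsim p_0(x)e^{c_1h}$ for some $c_1>0$. Therefore
$$
\tau(y)\lesssim\tau(x)e^{-c_1h}\qquad\text{for }y\in V(x,h). \tag{11}
$$

**Log-concave inputs: part 1.** By (10) and (11),
$$v_t(x)\lesssim h+h^{-d}e^{-c_1h}\,\tau(x)/t.$$
If $\tau\le t$, choose $h=\frac12(\tau/t)^\alpha$, which gives $v_t\lesssim(\tau/t)^\alpha$.

If $\tau>t$, choose $h=1+c_1^{-1}\log(\tau/t)$. When $h\le R/2$, we get $v_t\lesssim h$. Otherwise $v_t\le\Theta(x,x)\lesssim h^2$.

In all cases $v_t\lesssim(\tau/t)^a$ for each $a\in(0,\alpha]$.

**Log-concave inputs: estimate (9).** For $i\ge0$, let $\Omega_i=\{2^it<\tau\le2^{i+1}t\}$ and $h=(i+1)/c_1$. Fix a large constant $C_1$. The part of $\Omega_i$ where $\langle x\rangle<C_1h$ contributes $O(h^{2d+1}\|f\|^2)$ to $\int_{\Omega_i}f^2\tau\,dP$.

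On the remaining part we integrate (10). By (11), $\tau\lesssim t$ on each $V(x,h)$. We also need an overlap bound: for every $z'$,
$$
\int\mathbf 1\{\langle x\rangle\ge C_1h,\ z'\in U(x,h)\}\,\langle x\rangle^{d-1}dx\lesssim h^d. \tag{12}
$$
To prove it, take two points of this set, with $\langle x\rangle$ equal to $R$ and $R'$. Then $|1/R-1/R'|\lesssim h/R^2+h/R'^2$. For $C_1$ large this forces $R\asymp R'$. The set therefore has $z$-diameter $O(h/R^2)$, and $\langle x\rangle^{d-1}dx\asymp R^{2d}dz$ on it. This proves (12).

Since $z(V(x,h))\subset U(x,h)$, Fubini's theorem and (12) give
$$\int_{\Omega_i}f^2\tau\,dP\lesssim(i+1)^{2d+1}\|f\|^2+t\|f\|_2^2.$$
Multiply by $(2^it)^{a-1}$ and sum over $i$. The sum converges because $a<1$, which proves (9).

**Polynomial tails: part 1.** Write $\delta(z)=(1-|z|)_+$. Then $\|f\|_2^2\asymp\int g^2\delta^{\nu-3}dz$.

Let $|z|<1$ and $0<\rho\le1$. The ball $U$ of radius $\rho$ around $z$ contains the ball of radius $\rho/4$ around $(1-\rho/2)z$. On this smaller ball, $\delta\gtrsim\delta(z)+\rho$. By (8),
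$$
g(z)^2\lesssim\rho\int_UG+\rho^{-d}(\delta(z)+\rho)^{3-\nu}\int_Ug^2\delta^{\nu-3}. \tag{13}
$$
With $R=\langle x\rangle$, it follows that
$$v_t(x)\lesssim R^2\Big(\rho+\frac1{t\rho^d(R^{-1}+\rho)^{\nu-3}}\Big).$$

For $t\ge1$, the choice $\rho=t^{-1/b}$ gives $v_t\lesssim R\,(R^b/t)^{1/b}$. The same bound holds for $t\le1$, because $v_t\lesssim R^2$.

For $t\ge R^b$, the choice $\rho=(R^{\nu-3}/t)^\alpha$ gives $v_t\lesssim R\,(R^b/t)^\alpha$. Since $\tau=R^b$ and $\tau^\iota=R$, these bounds prove part 1.

**Polynomial tails: estimate (9).** Take $\rho=t^{-1/b}$. On $\{\tau>t\}$ we have $\delta\le C\rho$, so
$$\mathbb E[\tau^af^2\mathbf 1_{\tau>t}]\lesssim\int_{0<\delta\le C\rho}g^2\,\delta^{\nu-3-ab}\,dz.$$
The condition $a<a_*$ means $\nu-3-ab>-1$. Hence this weight, restricted to $\{0<\delta\le C\rho\}$, has mass $O(\rho^{b-1-ab})$ in any ball of radius $\rho$. Inserting (13) and using Fubini's theorem bounds the integral by a constant times
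$$\rho^{b-1-ab}\big(\rho\|f\|^2+\rho^{1-b}\|f\|_2^2\big)=t^{a-1}\|f\|^2+t^a\|f\|_2^2.$$

**From (9) to part 2.** Let $f$ be a finite combination of the $\psi_j$. Write $f=\sum_{i\ge0}f^{(i)}$, where $f^{(i)}$ uses the eigenvalues in $(2^{-i-1}\lambda_1,2^{-i}\lambda_1]$. Estimate (9) with $t=2^i$ gives
$$\mathbb E[\tau^a(f^{(i)})^2]\lesssim2^{ia}\|f^{(i)}\|_2^2.$$
Choose $a'>0$ with $0<a-a'$ and $a+a'<a_*$. For $i\le j$, apply Cauchy–Schwarz with the weight $\tau^{a+a'}$ on $f^{(i)}$ and the weight $\tau^{a-a'}$ on $f^{(j)}$:
$$\mathbb E\big[\tau^a|f^{(i)}f^{(j)}|\big]\lesssim2^{-a'(j-i)/2}\cdot2^{ia/2}\|f^{(i)}\|_2\cdot2^{ja/2}\|f^{(j)}\|_2.$$
The first factor is summable in $j-i$. Summing over $i$ and $j$ gives
$$\mathbb E[\tau^af^2]\lesssim\sum_i2^{ia}\|f^{(i)}\|_2^2\asymp\langle f,\mathbf H^{1-a}f\rangle.\qquad∎$$

### A.4 Proof of Proposition 2.3

Multiplying the density by at most a constant multiplies $\mathbf H$ by at most that constant in the positive semidefinite order. It therefore suffices to prove the upper bound under (PT). By Lemma 4.5 and (6),
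$$\#\{j:\lambda_j\ge1/t\}\le2\sum_j\frac{t\lambda_j}{1+t\lambda_j}=2t\,\mathbb Ev_t\lesssim t^{1-\alpha}=t^{1/\beta}.$$
Hence $\lambda_j\lesssim j^{-\beta}$.

For the lower bound, take $N\asymp\rho^{-d}$ cutoffs $g_i$ of radius $\rho$ as in Appendix A.1. Place them, with disjoint supports, over a ball on which $p\gtrsim1$. The function $f=\langle x\rangle\sum_ic_ig_i(\omega(x))$ satisfies
$$\|f\|^2\lesssim\rho^{-1}\sum_ic_i^2,\qquad\|f\|_2^2\gtrsim\rho^d\sum_ic_i^2.$$
The first bound follows from disjointness at integer orders and from interpolation otherwise. The min–max principle gives $\lambda_N\gtrsim\rho^{d+1}\asymp N^{-\beta}$. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1 and Theorem 4.3(1)

Put $\gamma_{\max}=\max_{k<n}\gamma_k$. Both hypotheses say that $\gamma_{\max}(1+t_n)^\iota$ is sufficiently small. Proposition 2.3 and Assumption 2 give $\theta_j^2\asymp\lambda_j^{s-\alpha}$. Splitting the sums at $j\asymp(1+t)^{1/\beta}$ gives, for each fixed $c>0$,
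$$
\sum_j\lambda_j\theta_j^2e^{-c\lambda_jt}\asymp(1+t)^{-s},\qquad\sum_j\lambda_j^2e^{-c\lambda_jt}\asymp(1+t)^{-1-\alpha}. \tag{14}
$$

**Lower bound.** We have $2\mathbb E[\mathcal E_n]=\operatorname{tr}(\mathbf H\mathbf C_n)$ and $1-\eta_k\lambda_j\ge e^{-2\eta_k\lambda_j}$. Equations (2), (3) and (14) give $\mathbb E[\mathcal E_n]\gtrsim\mathcal F_n$.

The upper bound takes three steps.

**Step 1: moment estimates.** Fix $\varepsilon\in(\iota,\alpha)$ and let $L_\varepsilon(x)=\sum_j\lambda_j^{-\varepsilon}\psi_j(x)^2$. The identity $\lambda^{-\varepsilon}=c_\varepsilon\int_0^\infty t^{\varepsilon-1}(1+t\lambda)^{-1}dt$ gives
$$L_\varepsilon(x)\le c_\varepsilon\int_0^\infty t^{\varepsilon-1}v_t(x)\,dt\lesssim\tau(x)^{\varepsilon+\iota}.$$
Here we used Lemma 4.5(1), with some $a\in(\iota,\varepsilon)$ for $t\le\tau$ and with $a=\alpha$ for $t>\tau$.

Since $\varepsilon+\iota<a_*$, Lemma 4.5(2) now proves (7). Moreover, Lemma 4.5(1) and (6) give
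$$
\mathbb E[L_\varepsilon v_u]\lesssim u^{-a}\qquad\text{whenever }a\in[\iota,\alpha],\ a>0,\ \varepsilon+a<a_*. \tag{15}
$$

**Step 2: covariance comparison.** Write $\mathbf C_k=\mathbf C_k^{\rm b}+\mathbf C_k^{\rm v}$ and $\ell_k=\ell_k^{\rm b}+\ell_k^{\rm v}$. The bias part is the run with $\sigma=0$, and the variance part is the run with $f^*=0$. The cross terms vanish because the label noise is centered and independent.

Suppose that $\mathbf C_0\preceq C\mathbf H^{\zeta-\varepsilon}$ for some $\zeta\in[0,1)$. We claim that, for a constant $A$ and all $l\le n$,
$$
\mathbf C_l^{\rm b}\preceq A(1+t_l)^{-\zeta}\,\mathbf H^{-\varepsilon}. \tag{16}
$$

The steps are bounded, so sums over steps are comparable to integrals. For $0<\lambda\le\lambda_1$, splitting the integral at $t_l/2$ gives
$$
\sum_{k<l}\eta_k\lambda^{1-\iota}e^{-2\lambda(t_l-t_{k+1})}(1+t_k)^{-\zeta}\lesssim\frac{\lambda^{-\iota}\min\{1,\lambda t_l\}}{(1+t_l)^{\zeta}}\le(1+t_l)^{\iota-\zeta}. \tag{17}
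$$

Assume (16) at all indices $k<l$. Applying it to finite sums of coordinates and using Fatou's lemma gives $\ell_k^{\rm b}\le A(1+t_k)^{-\zeta}L_\varepsilon$ almost everywhere. Now use (2), (3), (7), (17) and $\lambda^\zeta e^{-2\lambda t}\lesssim(1+t)^{-\zeta}$. They yield
$$\mathbf C_l^{\rm b}\preceq\big(C_2+C_3A\,\gamma_{\max}(1+t_l)^\iota\big)(1+t_l)^{-\zeta}\,\mathbf H^{-\varepsilon}.$$
Take $A=2C_2$ and require $C_3\gamma_{\max}(1+t_n)^\iota\le1/2$. This closes the induction.

The same induction with $\zeta=0$ applies to the variance part. Its forcing term satisfies
$$\sigma^2\sum_{k<l}\eta_k\gamma_k\mathbf H\Pi_{k+1,l}^2\preceq C\mathbf I\preceq C'\mathbf H^{-\varepsilon}.$$
We conclude that
$$
\ell_k^{\rm b}\lesssim(1+t_k)^{-\zeta}L_\varepsilon,\qquad\ell_k^{\rm v}\lesssim L_\varepsilon. \tag{18}
$$
The two parts may use different values of $\varepsilon$.

**Step 3: the risk.** Put $u_k=1+t_n-t_k$. For $\lambda\le\lambda_1$,
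$$\lambda e^{-2\lambda(t_n-t_{k+1})}\lesssim\frac1{u_k(1+\lambda u_k)}.$$
Hence $\langle\phi,\mathbf H\Pi_{k+1,n}^2\phi\rangle\lesssim v_{u_k}/u_k$. Taking the trace of (2) against $\mathbf H$ and using (3) and (14) gives
$$
\mathbb E[\mathcal E_n]\lesssim\mathcal F_n+\sum_{k<n}\frac{\eta_k\gamma_k}{u_k}\,\mathbb E_x\big[(\ell_k^{\rm v}+\ell_k^{\rm b})\,v_{u_k}\big]. \tag{19}
$$

*Variance part.* By (6), we can choose $\varepsilon\in(\iota,\alpha)$ with $\varepsilon+\alpha<a_*$. Then (15) and (18) bound its contribution to (19) by $C\sum_k\eta_k\gamma_ku_k^{-1-\alpha}\lesssim\mathcal F_n$.

*Bias part.* The same argument applies, with $\zeta=0$, whenever $\varepsilon$ can also be chosen so that $\mathbf C_0\preceq C\mathbf H^{-\varepsilon}$. This is possible in three cases.

- Under (LC), every $\varepsilon\in(0,\alpha)$ is admissible, since $2\alpha\le1$. With random signs, $\mathbf C_0=\operatorname{diag}(\theta_j^2)$, so we take $\varepsilon\ge\alpha-s$.
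- Under (LC) with fixed signs and $s>1/\beta$, we take $\varepsilon>1-s$. Then $\sum_j\lambda_j^\varepsilon\theta_j^2<\infty$, and Cauchy–Schwarz gives $\theta\theta^\top\preceq C\mathbf H^{-\varepsilon}$.
- Under (PT) with $s\ge\alpha$, we have $\mathbf C_0\preceq C\mathbf I$.

The remaining case is (PT) with $s<\alpha$. Choose $\varepsilon\in(\iota,\alpha)$ so close to $\alpha$ that $\zeta:=s-\alpha+\varepsilon\ge\max\{0,s-\iota\}$. Then $\mathbf C_0\preceq C\mathbf H^{\zeta-\varepsilon}$. By (18), and by (15) with $a=\iota$, the bias contribution to (19) is at most a constant times
$$\gamma_{\max}\sum_{k<n}\eta_ku_k^{-1-\iota}(1+t_k)^{-\zeta}\lesssim\gamma_{\max}(1+t_n)^{-\zeta}\lesssim(1+t_n)^{-\zeta-\iota}\le(1+t_n)^{-s}.$$
Thus $\mathbb E[\mathcal E_n]\lesssim\mathcal F_n$ in every case. ∎

### B.2 Proof of Theorem 4.2

Fix a width $h$, to be chosen below, and let $F(r)=P(\langle x\rangle\ge r)$. Suppose that every bump of width $h$ with a sufficiently distant center satisfies
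$$
\operatorname{Var}(f^2)\le\frac8\gamma\,\mathbb Ef^2. \tag{20}
$$
By Lemma 2.1, each such bump then satisfies
$$
P(S_1)\le C\Big(\frac1{\gamma h}+P(S_2)\Big)P(S_2), \tag{21}
$$
where $C$ depends only on the kernel.

Let $r$ be large. Apply the Vitali covering lemma on $\mathbb S^d$ to the caps of radius $h/(5\langle x\rangle^2)$ around the points $\omega(x)$ with $\langle x\rangle\ge r$. We obtain a countable disjoint subfamily whose sets $S_1$ cover $\{\langle x\rangle\ge r\}$.

The corresponding sets $S_2$ lie in $\{\langle x\rangle\ge r-3h\}$. Those that contain a common point have comparable radii, by Lemma 2.1. A volume comparison therefore bounds their overlap by a constant depending only on $d$. Summing (21) gives
$$F(r)\le C_4\Big(\frac1{\gamma h}+F(r-3h)\Big)F(r-3h),$$
where $C_4$ depends only on the kernel.

Choose $h=4C_4/\gamma$. Since $F(r)\to0$, we get $F(r)\le F(r-3h)/2$ for all large $r$. This implies $\mathbb E\exp(c_0\gamma|x|)<\infty$ for $c_0=(\log2)/(24C_4)$, contrary to the hypothesis.

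Hence (20) fails for bumps with arbitrarily distant centers. These bumps have $h_f>8/\gamma$. They also have
$$0<\mu_f\le\mathbb E[\Theta(x,x)\mathbf 1_{S_2}]\longrightarrow0$$
as the center tends to infinity. Fix one with $\mu_f\sup_k\eta_k\le1$.

For large $n$ we have $n\le D_n\le t_n/\gamma$, so (5) applies. It gives $\mathbb E[\mathcal E_n]\ge c_f\,t_n^{-1}\exp(\mu_ft_n/2)$, with $c_f>0$ independent of $n$. ∎

### B.3 Proof of Theorem 4.3(2)

Under (PT), take a bump with $R$ large and $h=R/8$. Its caps have radius of order $1/R$. On them, $dx=\langle x\rangle^{d+1}d\omega\asymp R^{d+1}d\omega$. Hence
$$P(S_1)\asymp P(S_2)\asymp R^{-d}\cdot R^{d+1}\cdot R^{-d-\nu}=R^{-b-1}.$$
By Lemma 2.1,
$$
\mu_f\asymp R^{-b},\qquad h_f\asymp R,\qquad\|f\|_\infty^2/h_f\lesssim1. \tag{22}
$$

Note that $\bar\gamma\le1/(2\lambda_1)$. Choose $R=C_5/\bar\gamma$, with $C_5$ large enough that (22) holds and $h_f\ge8/\bar\gamma$. We have $\eta_k\mu_f\le\eta_k\lambda_1\le1$. Also $\mu_ft_n\asymp\bar\gamma^{\,b}t_n$, so $\mu_ft_n\ge2$ when the constant $C$ in the theorem is large. The claim follows from (5). ∎

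## C Proofs for Section 5

We prove Theorem 5.1. By adding steps with $\eta_k=0$, we may assume $D_n=D$.

**Upper bounds.** For a small constant $c$, set
$$T=c\,\min\{D^{\beta/(1+s\beta)},\,D^{1/(1+\iota)}\}.$$
Use the power-decay schedule of [4], with $B_k=1$ and $\eta_k=(T/D)(1-k/D)^2$ for $0\le k<D$. Then $t_D\asymp T$ and $\gamma_{\max}(1+t_D)^\iota\lesssim T^{1+\iota}/D$. Theorem 4.1 or Theorem 4.3(1) therefore applies.

With $i=D-k$, we have $t_D-t_k\asymp T(i/D)^3$. Since $\beta\le2$,
$$\mathcal F_D\lesssim T^{-s}+\frac{T^{1/\beta}}{D^2}\sum_{i=1}^D\Big(\frac iD\Big)^{3/\beta-2}\lesssim T^{-s}+\frac{T^{1/\beta}}D\lesssim T^{-s}.$$
This proves both upper bounds.

**The statistical lower bound.** Consider any schedule with nonnegative steps, and put $T=t_n$. On the modes with $\lambda_j\le1/(2+2T)$, every product $\Pi_{k,n}$ is at least $1/2$. Cauchy–Schwarz gives $\sum_k\eta_k^2/B_k\ge T^2/D$. Keeping only these modes in (2),
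$$
\mathbb E[\mathcal E_n]\gtrsim(1+T)^{-s}+(1+T)^{-2+1/\beta}\,\frac{T^2}D\gtrsim D^{-s\beta/(1+s\beta)}. \tag{23}
$$
If the steps are at most $1/(2\lambda_1)$, then $T\lesssim D$, so the first term is $\gtrsim D^{-s}$. This completes the case (LC).

**The lower bound from the tail.** Assume (PT), and allow arbitrary nonnegative steps. We may suppose that $\mathbb E[\mathcal E_n]\le1$.

Take the bump in (22) with $R=D^{1/(b+1)}$, and write $\mu=\mu_f\asymp D^{-b/(b+1)}$. Then $D\mu/h_f\asymp1$, so (4) gives $\prod_k(1+\eta_k\mu)\lesssim\sqrt D$. For large $D$, therefore,
$$
\sum_k\log(1+\eta_k\mu)\le\Lambda:=\log D. \tag{24}
$$

We show that such a schedule leaves a band of modes near $\mu$ unlearned. Put $A=\Lambda^2$. Let $i\ge1$ be the least integer such that $[A^i,A^{i+1})$ contains none of the numbers $\eta_k\mu$. Each earlier interval contains one, so (24) gives $\frac12i(i-1)\log A\le\Lambda$. It follows that
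$$A^{i+1}\le\exp\big(C\sqrt{\Lambda\log\Lambda}\big)=D^{o(1)}.$$

Consider any $\lambda$ in the interval
$$J=\Big[\,2\mu A^{-i-1},\ \frac{\mu A^{-i}}{4\Lambda}\,\Big].$$
A step with $\eta_k\mu\ge A^{i+1}$ has $|1-\eta_k\lambda|\ge1$. Every other step has $\eta_k\mu<A^i$, and hence
$$\eta_k\mu\le A^i\min\{1,\eta_k\mu\}\le2A^i\log(1+\eta_k\mu).$$
By (24), the sum of $\eta_k\lambda$ over these other steps is at most $1/2$. Consequently, $\big|\prod_k(1-\eta_k\lambda)\big|\ge1/2$ throughout $J$.

The ratio of the endpoints of $J$ is $\Lambda/8$, which tends to infinity. By Proposition 2.3, $J$ contains $\lambda_j$ for all $j\in[N,2N]$, for some $N$ with $\lambda_N\asymp\mu A^{-i-1}$. The first term of (2) now gives
$$\mathbb E[\mathcal E_n]\ge\frac18\sum_{j=N}^{2N}\lambda_j\theta_j^2\gtrsim(\mu A^{-i-1})^s\ge D^{-sb/(b+1)-o(1)}.$$
This bound is uniform over schedules. Together with (23), it proves $\mathcal E_{\rm all}(D)\ge D^{-\varrho-o(1)}$. ∎
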